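# Ridge Regularized Sieve VARs Beyond the Lag Length: A Staircase Law for Impulse Response Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sieve theory for least squares and ridge VAR estimators covers impulse responses at fixed horizons, yet confidence bands are routinely drawn at horizons $h$ several times the lag length $p$. I study how far that theory extends. The setting is a stable VAR(∞) with geometrically decaying coefficients, i.i.d. innovations with four moments, $\log T\ll p\ll T^{1/3}$, and nonrandom penalties. Suppose the penalties are $o(\sqrt T)$ and $h/p$ tends to a non-integer $x$, and let $k=\lceil x\rceil$. The estimated response is then asymptotically normal with error of order $(p^{k-1}/T^k)^{1/2}$. However, its Delta method $t$-statistic converges to $\mathcal N(0,1/k)$, and the limiting bootstrap distribution has $2^k-1$ times the correct variance. Penalties that grow geometrically over lags can distort the Delta method in the same way at horizons below $p$. A standard error built from antithetic draws is consistent in these cases. With Gaussian innovations, the stated order is minimax over coefficient neighborhoods of $\ell_1$ radius proportional to $\sqrt{p/T}$.

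**Keywords:** ridge regression, sieve approximation, impulse responses, Delta method, bootstrap, Wiener chaos.

## 1 Introduction

Impulse responses from a vector autoregression are usually reported well past its lag length. Ballarin (2021a) introduces the lag-adapted ridge estimator for sieve VARs and, in his Proposition 3, obtains asymptotic normality of its impulse responses at a fixed horizon. For sieve inference up to horizon $H$ he takes $p=H$, while his finite-order simulations use the Delta method with $p=10$ and $H=30$. Ballarin (2021b) recommends the finite-order Delta method or the bootstrap whenever $h>p$. This paper asks whether the asymptotic justification of these methods can be extended to such horizons.

It cannot, and univariate white noise shows why. For $p<h<2p$, the leading term of the estimated response is $\sum_j\hat A_j\hat A_{h-j}$. If the estimates are treated as independent $\mathcal N(0,1/T)$ variables, this term has variance close to $2(2p-h)/T^2$. The Delta method reports $T^{-1}\sum_j(2\hat A_{h-j})^2$, which is close to twice as much. In general, the fitted model needs $\lceil h/p\rceil$ steps to reach horizon $h$, and the Delta method counts the variance once for each step.

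I make this precise for stable processes of fixed dimension with geometrically decaying coefficients. Innovations are i.i.d. with four moments, penalties are nonrandom, $p/\log T\to\infty$, and $p^3/T\to0$.

First, I prove a *staircase law*. With penalties of order $o(\sqrt T)$, which includes least squares, the Delta method and the bootstrap are asymptotically exact for all $h\le p$. If $h/p\to x\in(k-1,k)$, their intervals are too wide by the factors $\sqrt k$ and $\sqrt{2^k-1}$, respectively. These factors do not depend on the dimension, the dynamics or the innovation law.

Second, I show that choosing $p\ge h$ does not always protect the Delta method under stronger penalties. The number of steps is then determined by the cheapest way of splitting the horizon into lags. Polynomial penalties of Minnesota type leave the Delta method exact for $h\le p$, while geometric penalties need not.

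Finally, I give a consistent standard error that requires no knowledge of $k$. With $o(\sqrt T)$ penalties, the resulting interval is uniformly valid over $\ell_1$ neighborhoods of radius proportional to $\sqrt{p/T}$. For Gaussian innovations, a lower bound shows that no uniformly valid interval has length of smaller order.

**Related Literature.** Sieve inference goes back to Lewis and Reinsel (1985) and Lütkepohl and Poskitt (1991). Inoue and Kilian (2002) justify the bootstrap, and Plagborg-Møller and Wolf (2022) the Delta method, for smooth parameters estimated at rate $\sqrt T$. The long-horizon results of Phillips (1998), Mikusheva (2012) and Inoue and Kilian (2020) keep the lag order fixed. I am not aware of a limit theory in which $p$ diverges and $h$ is a multiple of $p$ larger than one.

Benkwitz et al. (2000) show that the Delta method and the bootstrap can fail in fixed-order autoregressions when the gradient of the response vanishes. Such fixed-dimensional limits generally depend on the leading polynomial. For a monomial of degree $k$, the Wald statistic has limit $\chi_1^2/k^2$ (Drton and Xiao, 2016, Pillai and Meng, 2016), whereas here it is $\chi^2_1/k$. The factor $k$ parallels the bias of the jackknife (Efron and Stein, 1981), and Cattaneo et al. (2014) find the factors 2 and 3 for a quadratic $U$-statistic component. The antithetic standard error is related to the alternating variance expansion of Houdré and Kagan (1995), and to the device of adding and subtracting Gaussian noise (Oliveira et al., 2021).

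**Outline.** Section 2 defines the estimator and the assumptions. Section 3 contains the limit theory, and Section 4 the uniformity result and the lower bound. Section 5 concludes. All proofs are in Section 6.

## 2 Ridge Regularized Sieve Estimation

**Notation.** Let $y_t\in\mathbb R^K$, with $K$ fixed, be the stationary solution of
$$y_t=\sum_{j\ge1}A_jy_{t-j}+u_t,\qquad \Phi(z)=\sum_{n\ge0}\Phi_nz^n=\Big(I_K-\sum_{j\ge1}A_jz^j\Big)^{-1}.$$
The sample is $y_{1-p},\dots,y_T$. Put $Y_t=(y_t',\dots,y_{t-p+1}')'$, $Y=(y_1,\dots,y_T)$, $Z=(Y_0,\dots,Y_{T-1})$, $U=(u_1,\dots,u_T)$ and $B_p=(A_1,\dots,A_p)$. For $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_p\}\otimes I_K$ with $\lambda_j\ge0$, the lag-adapted ridge estimator is
$$\hat B=YZ'(ZZ'+\Lambda)^{-1}.$$
Let $\hat\Gamma=ZZ'/T$, $\Lambda_T=\Lambda/T$ and $\hat\Sigma=(Y-\hat BZ)(Y-\hat BZ)'/T$. The sandwich covariance estimator is
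$$\hat V=T^{-1}(\hat\Gamma+\Lambda_T)^{-1}\hat\Gamma(\hat\Gamma+\Lambda_T)^{-1}\otimes\hat\Sigma .$$
When $\max_j\lambda_j=o(T)$, it is asymptotically equivalent to the usual $T^{-1}\hat\Gamma^{-1}\otimes\hat\Sigma$.

Fix unit vectors $a,b\in\mathbb R^K$ and let $h=h_T\ge1$. The target is $\theta_h=a'\Phi_hb$. Its estimator is $\hat\theta=\theta(\hat B)$, where
$$\theta(B)=a'\,[z^h]\Big(I_K-\sum_{j\le p}B_{(j)}z^j\Big)^{-1}b .$$
Here $B_{(j)}$ is the $j$th lag block of $B$, and $[z^h]$ extracts a coefficient of a formal power series.

Norms are Euclidean for vectors and tensors, and spectral for matrices. For a matrix power series, $\|\cdot\|_1$ is the sum of the norms of its coefficients. I write $\eta=\sqrt{p/T}$, and $O(T^{-\infty})$ for a quantity smaller than every power of $1/T$. The nominal level is $1-\alpha$, with two-sided normal critical value $z_\alpha$. Define
$$\mathcal C(\kappa)=\mathbb P\big(|\mathcal N(0,1)|\le z_\alpha\sqrt\kappa\big),$$
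so that $\mathcal C(1)=1-\alpha$.

**Inference Procedures.** The Delta method variance is $\hat s_\Delta^2=\nabla\theta(\hat B)'\hat V\nabla\theta(\hat B)$. A percentile interval uses the conditional quantiles of $\theta(B^*)$, with $B^*$ drawn in one of two ways.

- *Gaussian simulation.* Draw $\operatorname{vec}B^*\sim\mathcal N(\operatorname{vec}\hat B,\hat V)$.
- *Residual bootstrap.* Generate the stationary solution of the fitted VAR from i.i.d. draws of the centered residuals, and refit with the same $\Lambda$. If the fitted VAR is unstable, set $B^*=\hat B$.

Let $\mathbb E^*$ denote expectation given the data. Under Gaussian simulation, define the *antithetic variance*
$$\hat s_A^2=\Big(-\mathbb E^*\big[\{\theta(B^*)-\hat\theta\}\{\theta(2\hat B-B^*)-\hat\theta\}\big]\Big)_+ .\tag{1}$$
For a linear function $\theta$, it coincides with $\hat s_\Delta^2$.

**Assumptions.**

*Assumption A.* The $u_t$ are i.i.d. with a fixed law, mean zero, positive definite covariance $\Sigma_u$, and $\mathbb E\|u_t\|^4<\infty$.

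*Assumption B.* $A_j=A_j^\circ+D_j$. The function $I_K-\sum_jA_j^\circ z^j$ is fixed, and is analytic and nonsingular on a neighborhood of $\{|z|\le\rho\}$ for some $\rho>1$. The $D_j$ may depend on $T$, vanish for $j>p$, and satisfy $\sum_j\|D_j\|\le L\eta$ for a fixed $L\ge0$.

The case $L=0$ is a fixed process, such as any stable and invertible VARMA. A positive $L$ allows small coefficients at deep lags. I denote the resulting class of processes by $\mathcal P_T(L)$.

*Assumption C.* $p/\log T\to\infty$ and $p^3/T\to0$.

The upper rate is that of Theorem 6 in Ballarin (2021a). The lower rate excludes lag orders proportional to $\log T$.

*Assumption D.* The $\lambda_j$ are nonrandom and $T^{-1}\sum_{j\le p}\lambda_j^2\|A_j\|^2\to0$.

This condition makes shrinkage bias negligible. It follows from the condition $\max_j\lambda_j=o(\sqrt T)$ of the same theorem, but permits much larger penalties at deep lags.

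## 3 Asymptotic Theory at Long Horizons

### 3.1 A General Limit Theorem

The estimation error of $\hat\theta$ is a polynomial in $\hat B-B_p$. Two quantities bound the size of its term of degree $m$.

Let $w_j=(1+\lambda_j/T)^{-1}$. Let $J_m(n)$ be the set of $\mathbf j\in\{1,\dots,p\}^m$ with coordinate sum $n$, and put $w_{\mathbf j}=w_{j_1}\cdots w_{j_m}$. Write $\Psi(z)=(I_K-\sum_{j\le p}A_jz^j)^{-1}$. Let $\varrho_m$ be the $(m+1)$-fold convolution of $(\|\Psi_n\|)_{n\ge0}$, set to zero at negative integers. With an empty maximum equal to zero, define
$$\mu_m(n)=T^{-m/2}\varrho_m(h-n)\max_{\mathbf j\in J_m(n)}w_{\mathbf j},$$
$$s_m^2=T^{-m}\sum_{\mathbf j\in J_m(h)}w_{\mathbf j}^2,\qquad \bar s_m=p^{(m-1)/2}\sum_n\mu_m(n).$$

*Assumption E.* There are fixed $k\ge1$ and $N_0$ such that $s_k\ge T^{-N_0}$ for large $T$, and $\bar s_m=o(\sqrt p\,s_k)$ for every fixed $m\ge2$.

This assumption is verified in the proof of each later theorem.

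**Theorem 1.** *Under Assumptions A–E there are a fixed integer $M\ge k$ and nonrandom $\sigma_1,\dots,\sigma_M$, with $cs_m\le\sigma_m\le C\bar s_m$ for positive constants $c,C$, for which the following holds. Put*
$$\sigma^2=\sum_m\sigma_m^2,\quad \pi_m=\frac{\sigma_m^2}{\sigma^2},\quad \kappa_1=\sum_m m\pi_m,\quad\kappa_2=\sum_m(2^m-1)\pi_m .$$

*(a) $(\hat\theta-\theta_h)/\sigma\xrightarrow{d}\mathcal N(0,1)$.*

*(b) $\hat s_\Delta^2/\sigma^2-\kappa_1\xrightarrow{p}0$.*

*(c) Under Gaussian simulation, the conditional law of $\{\theta(B^*)-\hat\theta\}/(\sigma\sqrt{\kappa_2})$ converges weakly in probability to $\mathcal N(0,1)$. The same holds for the residual bootstrap if $\max_j\lambda_j=o(\sqrt T)$.*

*(d) $\hat s_A^2/\sigma^2\xrightarrow{p}1$.*

*Proof.* See Section 6.2.

The Delta method, percentile and antithetic intervals therefore have coverage $\mathcal C(\kappa_1)$, $\mathcal C(\kappa_2)$ and $1-\alpha$, up to $o(1)$.

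### 3.2 The Staircase

Write $r_T=(p^{k-1}/T^k)^{1/2}$.

**Theorem 2.** *Let Assumptions A–D hold with $L=0$ and $\max_j\lambda_j=O(T)$. Suppose either that $k=1$ and $h\le p$, or that $k\ge2$ and $h/p\to x\in(k-1,k)$. Then Theorem 1 applies with $\sigma\asymp r_T$ and $\pi_k\to1$. In particular,*
$$\frac{\hat\theta-\theta_h}{\hat s_\Delta}\xrightarrow{d}\mathcal N\Big(0,\frac1k\Big),\qquad \frac{\hat\theta-\theta_h}{\hat s_A}\xrightarrow{d}\mathcal N(0,1),$$
*and the percentile intervals covered by Theorem 1(c) have limiting coverage $\mathcal C(2^k-1)$.*

*If also $\max_j\lambda_j=o(T)$ and $h/p\to x\in(k-1,k)$ with $k\ge1$, then*
$$\frac{\sigma^2}{r_T^2}\to\frac{(k-x)^{k-1}}{(k-1)!}\sum_{n\ge0}\mathbb E\big|a'\Phi_n\Sigma_u^{1/2}G^k\Sigma_u^{-1/2}b\big|^2,\tag{2}$$
*where $G$ is a $K\times K$ matrix of independent standard complex Gaussian variables.*

*Proof.* See Section 6.3.

For $k=1$, the limit (2) is $b'\Sigma_u^{-1}b\sum_na'\Phi_n\Sigma_u\Phi_n'a$. Proposition 3 of Ballarin (2021a) thus extends to $h/p\to x\in(0,1)$. It fails at every non-integer $x>1$, where its variance is too large by a factor of order $(T/p)^{k-1}$. For $K=1$, the limit (2) reduces to $k(k-x)^{k-1}\sum_n\Phi_n^2$.

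Table 1: Limiting coverage, in percent.

| Limit of $h/p$ | Delta, nominal 68.3 | Delta, nominal 95 | Percentile, nominal 68.3 | Percentile, nominal 95 |
|---|---|---|---|---|
| $(0,1)$ | 68.3 | 95.0 | 68.3 | 95.0 |
| $(1,2)$ | 84.3 | 99.4 | 91.7 | 99.9 |
| $(2,3)$ | 91.7 | 99.9 | 99.2 | >99.99 |

**Structural Responses.** When $h/p\to x\in(k-1,k)$, Theorem 2 gives $\hat\Phi_h=O_p(r_T)$ for the whole estimated response matrix, because $\Phi_h=O(T^{-\infty})$. Replacing $b$ by a consistent estimate, such as a Cholesky column, therefore changes $\hat\theta$ by $o_p(r_T)$. The same is true of $\hat s_\Delta$, which is a seminorm in $b$. The $\mathcal N(0,1/k)$ limit is unaffected.

### 3.3 Lag-Adapted Penalties

A heavy penalty at lag $h$ can make one long step contribute less variance than several short ones.

**Theorem 3.** *Let Assumptions A–C hold with $L=0$.*

*(i) Let $\lambda_j=\lambda j^\gamma$, with fixed $\gamma\ge0$ and nonrandom $\lambda=o(\sqrt T)$. For every sequence $h\le p$, Theorem 1 applies with $\pi_1\to1$.*

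*(ii) Let $\log p/\log T\to\nu\in(0,1/3)$ and $\lambda_j=T^{\ell(j/p)}$, where $\ell$ is continuous on $[0,1]$ and $\ell(0)<1/2$. Let $h/p\to x$, a positive non-integer. Define*
$$\chi(t)=1-\nu+2(\ell(t)-1)_+,\qquad \chi_m(x)=\min\Big\{\sum_{i=1}^m\chi(t_i):\ t_i\in[0,1],\ \sum_{i=1}^m t_i=x\Big\},$$
*with $\chi_m(x)=\infty$ for $m<x$. Then Theorem 1 applies, and $\pi_m\to0$ unless $m$ minimizes $\chi_m(x)$. If the minimizer $k$ is unique, then $(\hat\theta-\theta_h)/\hat s_\Delta\xrightarrow{d}\mathcal N(0,1/k)$.*

*Proof.* See Section 6.3.

In part (ii), the Delta method is exact for every $x\in(0,1)$ if $\chi$ is strictly subadditive. It overcovers for some $x\in(0,1)$ if $\chi$ is not subadditive.

For the geometric penalties $\lambda_j=T^{\gamma j/p}$ and $x<1$, convexity gives $\chi_m(x)=m(1-\nu)+2(\gamma x-m)_+$. Apart from ties,
$$k=\max\big\{1,\lceil\gamma x-(1-\nu)/2\rceil\big\}.$$
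For example, penalties rising geometrically to $T^2$ give $k=2$ for $(3-\nu)/4<x<1$. The staircase then starts inside the lag length.

## 4 Uniform Impulse Response Inference

Theorem 2 leaves two concerns. For a fixed process the true long-horizon response is negligible, so the theorem alone does not show that the rate $r_T$ matters. It also suggests the simple remedy of dividing $\hat s_\Delta$ by $\sqrt k$. The class $\mathcal P_T(L)$ addresses both points. For $L>0$, the true response varies over this class by at least a constant times $\sqrt p\,r_T$, as (8) below shows.

**Theorem 4.** *Let Assumptions A–C hold with $L>0$, let the penalties be nonrandom with $\max_j\lambda_j=o(\sqrt T)$, and let $h/p\to x\in(k-1,k)$.*

*(a) Along every sequence of processes in $\mathcal P_T(L)$, Theorem 1 applies with $\sigma\asymp r_T$. Hence the coverage of $\hat\theta\pm z_\alpha\hat s_A$ tends to $1-\alpha$ uniformly over $\mathcal P_T(L)$, and its length is $O_p(r_T)$.*

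*(b) For every $c_0\in(0,1)$ and all sufficiently large $L$, some sequence in $\mathcal P_T(L)$ makes the upper limit of the coverage of $\hat\theta\pm c_0z_\alpha\hat s_\Delta$ smaller than $1-\alpha$.*

*(c) Let $u_t$ be Gaussian. For every $\epsilon>0$ there is $c>0$ such that, with the infimum taken over all estimators,*
$$\liminf_T\ \inf_{\tilde\theta}\ \sup_{\mathcal P_T(L)}\mathbb P\big(|\tilde\theta-\theta_h|\ge cr_T\big)\ge\tfrac12-\epsilon .$$
*Moreover, any interval with uniform asymptotic coverage at least $1-\alpha$ satisfies*
$$\liminf_T\ \sup_{\mathcal P_T(L)}\mathbb P(\text{length}\ge cr_T)\ge1-2\alpha-\epsilon.$$

*Proof.* See Section 6.3.

No constant rescaling of the Delta method is therefore exact on all these classes when $k\ge2$. The antithetic interval is exact and has the optimal order of length. Its improvement on $T^{-1/2}$ relies on the coefficients beyond lag $p$ being negligible. It offers no protection against the local misspecification studied by Montiel Olea et al. (2024).

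## 5 Conclusion

For geometrically decaying VAR(∞) processes with $\log T\ll p\ll T^{1/3}$ and light penalties, standard sieve inference extends up to the lag length. At non-integer multiples beyond it, the estimator remains normal, but the usual intervals are too wide by factors that depend only on $\lceil h/p\rceil$. Steep lag-adapted penalties can bring the distortion to shorter horizons. The variance estimator (1) removes it by reflecting each simulated draw.

**Future Research.** The results do not describe the transitions at integer values of $h/p$, or the case $h/p\to\infty$. They also exclude cross-validated penalties and roots approaching unity. With a persistent process and moderate $p$, the linear term may still dominate past the lag length, and I have not assessed the accuracy of the limits in such samples.

## 6 Appendix

Constants $c,C>0$ may change from line to line. A superscript $\circ$ refers to the process with $D=0$. In particular, $\Gamma^\circ$ is the covariance matrix of $Y_t$ under that process. Its eigenvalues lie in $[c,C]$, because those of the spectral density do.

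### 6.1 Preliminary Results

**Lemma 1.** *For large $T$, $\|\Phi\|_1+\|\Psi\|_1\le C$, $\|\Phi-\Phi^\circ\|_1=O(\eta)$ and $\|\Phi-\Psi\|_1=O(T^{-\infty})$. For fixed integers $m,r\ge1$ and fixed $\epsilon>0$,*
$$\sum_{n\ge(r-1+\epsilon)p}\varrho_m(n)\le C(L\eta)^r+O(T^{-\infty}),\tag{3}$$
*with $C$ independent of $L$.*

*Proof.* Let $D(z)=\sum_jD_jz^j$. The first claims follow from the Neumann series $\Phi=\sum_i\Phi^\circ(D\Phi^\circ)^i$ and from $\sum_{j>p}\|A_j\|=O(\rho^{-p})=O(T^{-\infty})$.

Put $\phi_n=\|\Phi_n^\circ\|$ and $\delta_j=\|D_j\|$. Up to an $\ell_1$ error $O(T^{-\infty})$, the sequence $\varrho_m$ is dominated by
$$\sum_{i\ge0}\binom{i+m}{m}\,\delta^{*i}*\phi^{*(i+m+1)}.$$
The terms with $i\ge r$ have total mass at most $C(L\eta)^r$. For $i<r$, the sequence $\delta^{*i}$ is supported in $[0,(r-1)p]$, and the other factor has exponentially small mass beyond $\epsilon p$. □

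The next lemma is an invariance principle for polynomials. It uses Lindeberg's method, with a Gaussian term that fills up the remaining conditional variance, as in Bolthausen (1982) and Belloni and Oliveira (2018).

**Lemma 2.** *Let all objects depend on $T$. Let $S=\sum_{t\le n}\xi_t$ be a sum of martingale differences in $\mathbb R^d$ with conditional covariances $V_t$. Let $\zeta\sim\mathcal N(0,\Omega)$, where $\Omega$ is nonrandom with eigenvalues in $[c,C]$. Suppose that*
$$\sum_t\mathbb E\|\xi_t\|^3\to0,\qquad\sqrt d\,\Big\|\sum_tV_t-\Omega\Big\|\xrightarrow{p}0,\qquad\|X-S\|\xrightarrow{p}0.\tag{4}$$
*Let $Q:\mathbb R^d\to\mathbb R^q$ be a polynomial of bounded degree, with $q$ fixed and $\mathbb E\|Q(\zeta)\|^2=O(1)$. If $Q(\zeta)$ converges in distribution, then $Q(X)$ has the same limit.*

*Proof.* Let $N(v)=\sum_{r\ge0}\|\nabla^rQ(v)\|^2$, using Euclidean tensor norms for all derivatives. The Hermite expansion gives $\mathbb EN(\zeta)=O(1)$. By the Leibniz rule and Cauchy–Schwarz, the first three derivatives of $\Theta=(Q,N)$ have norm at most $C(1+N)$. For $\psi\in C_c^\infty(\mathbb R^{q+1})$, the function $\varphi=\psi\circ\Theta$ and its first three derivatives are therefore bounded in Euclidean norm, uniformly in $T$. Since $\Theta(\zeta)$ is tight and $\varphi$ is Lipschitz, it suffices to prove that $\mathbb E\varphi(S)-\mathbb E\varphi(\zeta)\to0$.

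Choose $\epsilon_T=o(d^{-1/2})$ such that $\|\sum_tV_t-\Omega\|\le\epsilon_T$ with probability tending to one, and put $\Omega_+=\Omega+\epsilon_TI$. Multiply $\xi_t$ by the predictable indicator of $\{\sum_{s\le t}V_s\preceq\Omega_+\}$. This changes $S$ with probability tending to zero. For the stopped martingale, with partial sums $S_t$, the matrices $R_t=\Omega_+-\sum_{s\le t}V_s$ are predictable and positive semidefinite.

Let $g,\tilde g$ be standard normal vectors, independent of each other and of the martingale. Compare
$$\mathbb E\varphi(S_{t-1}+R_t^{1/2}g+\xi_t)\quad\text{with}\quad\mathbb E\varphi(S_{t-1}+R_t^{1/2}g+V_t^{1/2}\tilde g).$$
The second expression equals $\mathbb E\varphi(S_{t-1}+R_{t-1}^{1/2}g)$. The two increments share their first two conditional moments, so Taylor's theorem bounds the difference by $C\,\mathbb E[\|\xi_t\|^3+(\operatorname{tr}V_t)^{3/2}]\le C\,\mathbb E\|\xi_t\|^3$. Summing over $t$ gives
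$$\mathbb E\varphi(S_n+R_n^{1/2}g)-\mathbb E\varphi(\Omega_+^{1/2}g)\to0.$$
For any $R\succeq0$, the heat equation and the bound on $\nabla^2\varphi$ give
$$|\mathbb E\varphi(v+R^{1/2}g)-\varphi(v)|\le C\|R\|_F\le C\sqrt d\,\|R\|.$$
Apply this to $\epsilon_TI$ and to $R_n$, whose norm is at most $2\epsilon_T$ with probability tending to one. □

From now on let $d=K^2p$ and $W=(I+\Lambda_T)^{-1}$. Let $B^*,B^{**}$ be conditionally independent draws from one of the schemes in Theorem 1(c). Define $X,X^*,X^{**}$, identified with their vectorizations, by
$$\sqrt T(\hat B-B_p)=XW,\qquad\sqrt T(B^*-\hat B)=X^*W,\qquad\sqrt T(B^{**}-\hat B)=X^{**}W.$$
Finally, put $H=(\Gamma^\circ+\Lambda_T)^{-1}W^{-1}$ and $\Omega=H'\Gamma^\circ H\otimes\Sigma_u$.

**Lemma 3.** *Under Assumptions A–D:*

*(i) The eigenvalues of $\Omega$ lie in $[c,C]$, and its lag blocks satisfy $\|\Omega_{ij}\|\le Ce^{-c|i-j|}$, uniformly in $p$ and $\Lambda$.*

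*(ii) $\hat V=T^{-1}(W\otimes I_K)\hat\Omega(W\otimes I_K)$, where $\|\hat\Omega-\Omega\|=o_p(p^{-1/2})$.*

*(iii) The vector $(X,X^*,X^{**})$ has norm $O_p(\sqrt p)$ and satisfies (4) with covariance $I_3\otimes\Omega$.*

*Proof.* (i) The identities
$$H=I+(\Gamma^\circ+\Lambda_T)^{-1}(I-\Gamma^\circ),\qquad H^{-1}=I+W(\Gamma^\circ-I)\tag{5}$$
bound $H$ and $H^{-1}$ uniformly, which gives the eigenvalue bounds.

For the decay I use the argument of Combes and Thomas (1973). The matrix $\mathcal D=\operatorname{diag}\{e^{\delta j}\}\otimes I_K$ commutes with $\Lambda_T$. Since autocovariances decay geometrically, $\|\mathcal D\Gamma^\circ\mathcal D^{-1}-\Gamma^\circ\|$ is less than half the smallest eigenvalue of $\Gamma^\circ$ when $|\delta|$ is a small constant. The conjugates by $\mathcal D$ of $\Gamma^\circ$, $(\Gamma^\circ+\Lambda_T)^{-1}$, $H$ and $H'$ are then uniformly bounded. Using both signs of $\delta$ proves the claim.

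(ii) Each entry of $\hat\Gamma$ has variance at most $C\|\Phi\|_1^4\,\mathbb E\|u_t\|^4/T$ (Hannan, 1970, Chapter 4). Comparing spectral densities gives $\|\mathbb E\hat\Gamma-\Gamma^\circ\|=O(\eta)$. Hence $\|\hat\Gamma-\Gamma^\circ\|=O_p(p/\sqrt T)=o_p(p^{-1/2})$.

Define $\hat H$ as $H$, with $\hat\Gamma$ in place of $\Gamma^\circ$. By (5), $\|\hat H-H\|=o_p(p^{-1/2})$. If $\mathcal R$ has columns $\sum_{j>p}A_jy_{t-j}$, the normal equations give
$$X=T^{-1/2}(UZ'+\mathcal RZ'-B_p\Lambda)\hat H .$$
After scaling, the three terms in parentheses have Frobenius norms $O_p(\sqrt p)$, $o_p(1)$ and $o(1)$, the last by Assumption D. Therefore
$$X=\sum_t\xi_t+o_p(1),\qquad \xi_t=T^{-1/2}(H'Y_{t-1})\otimes u_t .$$
It follows that $\|X\|=O_p(\sqrt p)$, $\|\hat B-B_p\|_F=O_p(\eta)$ and $\hat\Sigma-\Sigma_u=O_p(\eta)$. Taking $\hat\Omega=\hat H'\hat\Gamma\hat H\otimes\hat\Sigma$ proves (ii).

(iii) For these increments, $\sum_t\mathbb E\|\xi_t\|^3\le C(p^3/T)^{1/2}$ and $\sum_tV_t=H'\hat\Gamma H\otimes\Sigma_u$. Thus $X$ satisfies (4).

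Under Gaussian simulation, $X^*=\hat\Omega^{1/2}g=\Omega^{1/2}g+o_p(1)$ by (ii). The vector $\Omega^{1/2}g$ is a sum of $T$ i.i.d. Gaussian increments satisfying (4).

For the bootstrap, the lag blocks of $\hat B-B_p$ have norms summing to $O_p(p/\sqrt T)$. With probability tending to one, the fitted VAR is therefore stable, and its transfer function obeys $\|\hat\Phi-\Phi^\circ\|_1=O_p(p/\sqrt T)$. The residuals satisfy $T^{-1}\sum_t\|\hat u_t-u_t\|^4=O_p(p^4/T^2)=o_p(1)$. Their centered empirical law has covariance $\Sigma_u+O_p(\eta)$.

There is thus a data-measurable event, of probability tending to one, on which $\|\hat\Phi\|_1$ and the fourth moment of the bootstrap innovations are at most $C$. Set the bootstrap increments to zero outside it. On this event the moment bounds above hold conditionally, and they give $\|\hat\Gamma^*-\Gamma^\circ\|=O_p(p/\sqrt T)$. There is no truncation term, and $T^{-1/2}\|\hat B\Lambda\|_F=o_p(1)$ because $\max_j\lambda_j=o(\sqrt T)$. Hence $X^*$ satisfies (4), with increments $T^{-1/2}(H'Y^*_{t-1})\otimes u_t^*$.

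In both schemes $\|X^*\|=O_p(\sqrt p)$. Running the three martingales one after another, each in its own block of coordinates, proves the joint statement. □

For $v=(v_1,\dots,v_p)\in\mathbb R^{K\times Kp}$, put $v_w(z)=\sum_jw_jv_jz^j$. The resolvent expansion gives
$$F(v):=\theta(B_p+T^{-1/2}vW)-\theta(B_p)=\sum_{m=1}^hF_m(v),\qquad F_m(v)=T^{-m/2}a'[z^h]\,\Psi(v_w\Psi)^m\,b .$$
Write $F_m(v)=\langle f_m,v^{\otimes m}\rangle$ with $f_m$ symmetric, and define $\sigma_m^2=m!\,\langle f_m,\Omega^{\otimes m}f_m\rangle$. A *flattening* of $f_m$ is the matrix that uses $r$ of its indices for rows and the others for columns, where $1\le r<m$. Let $\operatorname{tr}_\Omega^sf_m$ be the tensor obtained by contracting $s$ pairs of indices with $\Omega$.

**Lemma 4.** *For fixed $m$, $cs_m\le\sigma_m\le C\bar s_m$. Every flattening of $f_m$ has spectral norm at most $C\bar s_m/\sqrt p$, and $\|\operatorname{tr}^s_\Omega f_m\|\le C\bar s_m/\sqrt p$ for $1\le s\le m/2$. The constants do not depend on $L$ or $\Lambda$.*

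*Proof.* An entry of $f_m$ whose lags sum to $n$ is at most $\mu_m(n)$ in absolute value. Put $\bar\mu=\sum_n\mu_m(n)$. Since $\#J_m(n)\le p^{m-1}$, we have $\|f_m\|\le Cp^{(m-1)/2}\bar\mu=C\bar s_m$.

A flattening has absolute row sums at most $Cp^{m-r-1}\bar\mu$ and absolute column sums at most $Cp^{r-1}\bar\mu$. Schur's test bounds its norm by $Cp^{(m-2)/2}\bar\mu$.

By Lemma 3(i), $\sum_{i+j=n}\|\Omega_{ij}\|\le C$ for every $n$. Group each contracted pair by the sum of its two lags. An entry of $\operatorname{tr}_\Omega^sf_m$ whose remaining lags sum to $n_0$ is then at most
$$C\sum_{n_1,\dots,n_s=2}^{2p}\mu_m(n_0+n_1+\dots+n_s)\le Cp^{s-1}\bar\mu .$$
There are at most $Cp^{m-2s}$ entries, so the norm is again at most $Cp^{(m-2)/2}\bar\mu$.

For the lower bound, fix a $K\times K$ matrix $E$ with $\|E\|_F=1$ and $a'E^mb\ne0$. One exists because $E\mapsto E^m$ is open at the identity. With $e_j$ the basis vectors of $\mathbb R^p$, the tensors $\bigotimes_i(e_{j_i}\otimes\operatorname{vec}E)$ for $\mathbf j\in J_m(h)$ are orthonormal. Since $\Psi_0=I_K$, their inner products with $f_m$ equal $T^{-m/2}w_{\mathbf j}\,a'E^mb$. Bessel's inequality gives $\|f_m\|\ge cs_m$. Finally, $\sigma_m\asymp\|f_m\|$ by Lemma 3(i). □

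### 6.2 The General Limit Theorem

I use the following result of Nualart and Peccati (2005) and Peccati and Tudor (2005); see Nourdin and Peccati (2012), Theorems 5.2.7 and 6.2.3. Consider a fixed finite family of multiple Wiener–Itô integrals $I_m(f)$ of fixed orders. Suppose that its covariance matrix converges, and that every contraction $f\otimes_rf$ with $1\le r<m$ tends to zero in norm. Then the family converges jointly to the centered normal law with the limiting covariance.

*Proof.* THEOREM 1

*Truncation.* Fix $M\ge\max\{k,6N_0\}$, so that $\sigma\ge cT^{-M/6}$. By Lemma 1, $\theta_h-\theta(B_p)=o(\sigma)$. Since $T^{-1/2}\|v_w\|_1\le\eta\|v\|$, uniformly in $m$,
$$|F_m(v)|\le C(C\eta\|v\|)^m,\qquad\|\nabla F_m(v)\|\le Cm(C\eta\|v\|)^{m-1}.\tag{6}$$
When $\|v\|=O_p(\sqrt p)$, Assumption C gives $\eta\|v\|=o_p(T^{-1/6})$. The terms with $m>M$ then contribute $o_p(\sigma)$ to both $F$ and $\nabla F$. It remains to study $P=\sigma^{-1}\sum_{m\le M}F_m$. By passing to subsequences, assume that all $\pi_m$ converge.

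*Gaussian limit.* Let $\zeta_0,\zeta_1,\zeta_2$ be independent $\mathcal N(0,\Omega)$ vectors, and put $\zeta(\beta)=\sum_i\beta_i\zeta_i$ for $\beta\in\mathbb R^3$. In the Hermite expansion of $F_m(\zeta(\beta))$, the top term is $I_m(f_{m,\beta})$, where $f_{m,\beta}=(\beta\otimes\Omega^{1/2})^{\otimes m}f_m$. The lower terms have $L^2$ norm at most $C\sum_s\|\operatorname{tr}_\Omega^sf_m\|$. This is $o(\sigma)$ by Lemma 4 and Assumption E.

For the same reason, all flattenings of $f_{m,\beta}$ have spectral norm $o(\sigma)$. A contraction is a product of two flattenings, so its Euclidean norm is $o(\sigma)\|f_{m,\beta}\|=o(\sigma^2)$. By the cited theorem, any finitely many of the variables $P(\zeta(\beta))$ are asymptotically centered and jointly normal. Their covariances are
$$\operatorname{Cov}\big(P(\zeta(\beta)),P(\zeta(\tilde\beta))\big)=\sum_m\pi_m(\beta'\tilde\beta)^m+o(1).$$

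Put $\Delta_i^\pm=P(\zeta_0\pm\zeta_i)-P(\zeta_0)$ for $i=1,2$. In the limit, $P(\zeta_0)$ is standard normal, and the pairs $(\Delta_1^+,\Delta_1^-)$ and $(\Delta_2^+,\Delta_2^-)$ are independent. Each component has variance $\sum_m\pi_m(2^m-2+1)=\kappa_2$. Within a pair, the covariance is $0-1-1+1=-1$.

*Gradient.* Differentiate with respect to the underlying standard normal vector. The product formula gives
$$\langle\nabla I_m(f),\nabla I_n(\tilde f)\rangle=mn\sum_{r=1}^{m\wedge n}(r-1)!\binom{m-1}{r-1}\binom{n-1}{r-1}I_{m+n-2r}(f\otimes_r\tilde f).$$
Apply this to the kernels with $\beta=(1,0,0)'$. The terms with $r=m=n$ equal $m\sigma_m^2$. Every other term has $r<\max\{m,n\}$, so it involves a flattening and has $L^2$ norm $o(\sigma^2)$. The discarded Hermite terms have bounded degree, so their gradients are also $o(\sigma)$ in $L^2$. Hence
$$\nabla P(\zeta_0)'\Omega\nabla P(\zeta_0)-\kappa_1\xrightarrow{p}0 .$$

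*Parts (a)–(c).* Apply Lemma 2, through Lemma 3(iii), to
$$Q(v_0,v_1,v_2)=\big(P(v_0),\ \nabla P(v_0)'\Omega\nabla P(v_0),\ P(v_0\pm v_1),\ P(v_0\pm v_2)\big).$$
Its Gaussian second moment is bounded by hypercontractivity. All the limits above therefore hold with $(X,X^*,X^{**})$ in place of $(\zeta_0,\zeta_1,\zeta_2)$. This proves (a). It also proves (b), since $\hat s_\Delta^2=\nabla F(X)'\hat\Omega\nabla F(X)$.

Let $\Delta^\pm=\{F(X\pm X^*)-F(X)\}/\sigma$, and let $\psi$ be bounded and continuous. The pair $(\Delta^+,\Delta^-)$ and its conditionally independent copy have independent limits. Consequently, the variance of $\mathbb E^*\psi(\Delta^+,\Delta^-)$ tends to zero, while its mean converges to the Gaussian expectation (the argument of Hoeffding, 1952). The conditional law of the pair thus converges weakly in probability, which proves (c).

*Part (d).* By definition, $\hat s_A^2/\sigma^2=(-\mathbb E^*[\Delta^+\Delta^-])_+$. The limiting covariance is $-1$, so it suffices to show that $\mathbb E^*|\Delta^\pm|^4=O_p(1)$.

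Given the data, $P_\pm=P(X\pm X^*)$ is a Gaussian polynomial of degree at most $M$. Hypercontractivity gives $\mathbb E^*P_\pm^4\le9^M(\mathbb E^*P_\pm^2)^2$. By the Paley–Zygmund inequality, $P_\pm^2\ge\frac12\mathbb E^*P_\pm^2$ with conditional probability at least $9^{-M}/4$. Since $P_\pm$ is tight, both conditional moments are $O_p(1)$.

For the remaining terms, note that $s_k>0$ forces $h\le kp$. Uniformly in $m\le h$,
$$\big(\mathbb E^*\|X\pm X^*\|^{4m}\big)^{1/(4m)}\le\|X\|+C\|\hat\Omega\|^{1/2}\sqrt{d+h}=O_p(\sqrt p).$$
By (6) and Minkowski's inequality, $\sum_{m>M}F_m(X\pm X^*)$ has conditional $L^4$ norm $o_p(\sigma)$. □

### 6.3 The Staircase and the Lower Bound

*Proof.* THEOREM 2

*Orders of magnitude.* Allow any $L\ge0$ in this step. The weights $w_j$ are bounded below, and
$$\#J_k(n)=\binom{kp-n+k-1}{k-1}\qquad\text{for }(k-1)p<n\le kp .$$
Hence $s_k\asymp r_T=p^{-1/2}\eta^k$. Also $\bar s_m\le p^{-1/2}\eta^m\sum_{n\ge h-mp}\varrho_m(n)$. For $m<k$, we have $h-mp\ge(k-m-1+\epsilon)p$ for some $\epsilon>0$. Lemma 1 gives
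$$\bar s_m\le CL^{k-m}r_T+o(r_T)\quad(m<k),\qquad\bar s_m\le C\eta^{m-k}r_T\quad(m\ge k).\tag{7}$$
Assumption E follows, and $\sigma\asymp r_T$. If $L=0$, then $\pi_k\to1$.

*The constant.* Let $L=0$ and $\max_j\lambda_j=o(T)$. Then $(W\otimes I_K)\Omega(W\otimes I_K)$ lies between $1-o(1)$ and $1+o(1)$ times $(\Gamma^\circ)^{-1}\otimes\Sigma_u$. In computing $\sigma_k^2$, I may therefore set $\Lambda=0$. By Lemma 1, I may also replace $\Psi$ by $\Phi$.

For $\zeta\sim\mathcal N(0,\Omega)$, viewed as a matrix polynomial, put $\varepsilon(z)=\Sigma_u^{-1/2}\zeta(z)\Phi(z)\Sigma_u^{1/2}$. Then
$$F_k(\zeta)=T^{-k/2}a'[z^h]\,\Phi\,\Sigma_u^{1/2}\varepsilon^k\,\Sigma_u^{-1/2}b=\langle f,\varepsilon^{\otimes k}\rangle .$$
On positive lags with sum $h-n$, $n\ge0$, the symmetric kernel $f$ equals $T^{-k/2}t_n$. Here $t_n$ is the symmetrization of the form
$$(E_1,\dots,E_k)\mapsto a'\Phi_n\Sigma_u^{1/2}E_1\cdots E_k\Sigma_u^{-1/2}b .$$

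Write $Y_{t-1}$ as a linear map $\mathcal L$ of the sequence $(\Sigma_u^{-1/2}u_{t-j})_{j\ge1}$. The rows of the coefficient array of $\varepsilon$ are independent, with covariance $\Pi=\mathcal L'(\mathcal L\mathcal L')^{-1}\mathcal L$. This is the orthogonal projection onto the span of the regressors. Thus $\sigma_k^2=k!\,\|\Pi^{\otimes k}f\|^2$, with $\Pi$ acting on each row.

Let $\Pi_p$ project onto the first $p$ innovation lags. By the autoregressive equation, the $L^2$ distance of $u_{t-j}$ from the span of the regressors is at most $C\rho^{-(p-j)}$ for $j\le p$. Both projections have rank $Kp$, so
$$\|\Pi-\Pi_p\|_F^2=2\operatorname{tr}\{\Pi_p(I-\Pi)\}\le C .$$
For $k\ge2$, Schur's test bounds the flattenings of $f$ by $CT^{-k/2}h^{(k-2)/2}=o(r_T)$. Replacing one factor at a time gives $\|(\Pi^{\otimes k}-\Pi_p^{\otimes k})f\|=o(r_T)$. For $k=1$ the same conclusion follows from the distance bound, since $f$ is supported on lags at most $h$ and $p-h\to\infty$.

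Finally,
$$k!\,\|\Pi_p^{\otimes k}f\|^2=T^{-k}\sum_{n\ge0}\#J_k(h-n)\,k!\,\|t_n\|^2 .$$
The ratio $\#J_k(h-n)/p^{k-1}$ is at most one, and for fixed $n$ it tends to $(k-x)^{k-1}/(k-1)!$. The complex Wick formula gives $k!\|t_n\|^2=\mathbb E|t_n(G,\dots,G)|^2$. Dominated convergence yields (2). □

*Proof.* THEOREM 3

(i) Assumption D follows from $\sum_jj^{2\gamma}\|A_j\|^2<\infty$. The quantity $s_1=w_h/\sqrt T$ is bounded below by a power of $1/T$. If $\mathbf j\in J_m(n)$ and $n\le h$, some coordinate of $\mathbf j$ is at least $n/m$. Hence
$$w_{\mathbf j}\le(mh/n)^\gamma w_h\le m^\gamma(1+h-n)^\gamma w_h .$$
Up to lag $p$, the series $\Psi$ agrees with $\Phi^\circ$, so $\varrho_m$ decays geometrically there. It follows that $\bar s_m\le C\eta^{m-1}s_1$. Assumption E holds with $k=1$, and $\pi_1\to1$.

(ii) For some $\epsilon>0$, we have $\lambda_j\le T^{1/2-\epsilon}$ when $j\le\epsilon p$. At later lags, $\|A_j\|=O(T^{-\infty})$ and $\lambda_j$ is bounded by a power of $T$. Thus Assumption D holds. Moreover, $w_j$ is within a factor of two of $T^{-(\ell(j/p)-1)_+}$.

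For any $\epsilon>0$, (3) shows that the terms of $\bar s_m$ with $h-n\ge\epsilon p$ total $O(T^{-\infty})$. If $m<x$ and $\epsilon$ is small, there are no other terms. If $m>x$, the remaining vectors $\mathbf j/p$ have coordinate sum within $2\epsilon$ of $x$. Letting $\epsilon\downarrow0$ and using compactness gives
$$p\,\bar s_m^2\le T^{-\chi_m(x)+o(1)} .$$
Conversely, for $m>x$, points of $(0,1)^m$ with sum $x$ come arbitrarily close to attaining $\chi_m(x)$. Any fixed neighborhood of such a point contains at least $cp^{m-1}$ vectors $\mathbf j/p$ with $\mathbf j\in J_m(h)$. Hence $p\,s_m^2\ge T^{-\chi_m(x)-o(1)}$.

A minimizer $k$ exists because $\chi_m(x)\ge m(1-\nu)$. For this $k$ and every fixed $m$, we obtain $\bar s_m\le T^{o(1)}s_k=o(\sqrt p\,s_k)$, which gives Assumption E. If $m$ is not a minimizer, then $\bar s_m=o(s_k)$, and so $\pi_m\to0$. □

*Proof.* THEOREM 4

(a) Assumption D holds along every sequence in $\mathcal P_T(L)$. The claim follows from the first step of the proof of Theorem 2.

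For the other parts, put $j_0=h-(k-1)p$, so that $j_0/p$ has a limit in $(0,1)$. Choose $E$ with $\|E\|_F=1$ and $a'E^kb\ne0$. The processes with
$$D(z)=\tfrac12L\eta Ez^p+\tau Ez^{j_0},\qquad0\le\tau\le\tfrac12L\eta,$$
belong to $\mathcal P_T(L)$. They satisfy $\partial\theta_h/\partial\tau=a'[z^{(k-1)p}]\,\Phi E\Phi\,b$.

Expand both factors $\Phi$ in their Neumann series. The terms with at least $k$ factors $D$ total $O(\eta^k)$. There are $k$ terms with exactly $k-1$ factors $D$, all taken at lag $p$, and each contributes $(L\eta/2)^{k-1}a'E^kb$. In every other term, the factors $\Phi^\circ$ must supply a lag of at least $p-j_0$, so the contribution is $O(T^{-\infty})$. Uniformly in $\tau$,
$$\frac{\partial\theta_h}{\partial\tau}=k(L\eta/2)^{k-1}a'E^kb\,\{1+o(1)\}.\tag{8}$$

(b) Take $\tau=0$ and $L\ge1$. By Lemma 1 and (8),
$$\sigma_1\ge c\,|F_1(e_{j_0}\otimes\operatorname{vec}E)|\ge cL^{k-1}r_T,$$
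with $c$ independent of $L$. Together with (7), this gives $\kappa_1\le1+C/L^2+o(1)$. The coverage is $\mathcal C(c_0^2\kappa_1)+o(1)$, whose upper limit is below $1-\alpha$ for large $L$.

(c) Compare $\tau=0$ with $\tau=c_1T^{-1/2}$, which is admissible for large $T$. By (8), the two values of $\theta_h$ differ by at least $2cr_T$ for some $c>0$ depending on $c_1$.

The two spectral densities differ uniformly by at most $Cc_1T^{-1/2}$. The same bound holds in spectral norm for the covariance matrices of the sample, whose eigenvalues are bounded away from zero and infinity. The Kullback–Leibler divergence between the two Gaussian laws is therefore at most $C(T+p)c_1^2/T$. By Pinsker's inequality, their total variation distance is at most $\epsilon$ when $c_1$ is small.

No estimate is within distance less than $cr_T$ of both values. Hence every estimator errs by at least $cr_T$ with probability at least $(1-\epsilon)/2$ under one of the two laws. Likewise, under the first law, a uniformly valid interval contains both values with probability at least $1-2\alpha-\epsilon-o(1)$. □
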